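# Statistical Limits of Calibrating Robust Optimization to a Known Shift Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent generalization bounds for Distributionally Robust Optimization (DRO) and Robust Satisficing (RS) under distribution shift avoid the curse of dimensionality. When the shift direction is known, they are applied with hyperparameters that depend on the unknown source distribution. This paper asks whether the guarantees survive when those hyperparameters must be learned. We study shifts generated by a known smooth vector field on a bounded convex domain in dimension $d\ge3$, with no smoothness imposed on the source. The answer depends on one number $a\in[0,1]$, the *alignment* of the field. For a small shift of order $t$, finding a radius that covers the target and overshoots by at most a factor $\gamma>1$ takes $O(1)$ samples if $\gamma>1/a$. It takes $t^{-d}$ samples, up to a logarithm, if $\gamma<1/a$. The radius can be estimated at rate $n^{-1/2}$ when $a=1$. For every other field, under a strictly convex norm, the minimax error for small $t$ is $\min\{t,n^{-1/d}\}$ up to a logarithm. This lower bound passes to the DRO guarantee, and to the target excess risk of any learner that is told both the direction and the Wasserstein magnitude. In contrast, the RS reference value can be calibrated at rate $n^{-1/2}$ for every field. Finally, we classify the affine fields with $a=1$ under the Euclidean norm. Two demands growing at different rates already fall outside this class.

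**1. Research Problem** A decision $f\in\mathcal F$ is learned from $n$ samples of a source distribution $P^*$ and deployed under a target $\tilde P$. Let $\hat P_n$ be the empirical distribution, $d_W$ the type-1 Wasserstein distance, and $B(Q,r)$ the Wasserstein ball around $Q$. DRO [Mohajerin Esfahani and Kuhn, 2018] takes a radius $r$ and solves

$$\min_{f\in\mathcal F}\ \sup_{P\in B(\hat P_n,r)}\mathbb E_P[\ell(f,z)].\tag{1}$$

RS [Long et al., 2023] takes a reference value $\tau$ and solves

$$k_\tau=\min_{f\in\mathcal F,\,k\ge0}k\quad\text{s.t.}\quad \mathbb E_P[\ell(f,z)]-\tau\le k\,d_W(P,\hat P_n)\ \text{ for all }P.\tag{2}$$

Building on Lee and Raginsky [2018], Li et al. [2025, 2026] bound the target excess risk of both methods with a statistical error of order $n^{-1/2}$. This removes the $n^{-1/d}$ term in the earlier RS analysis of Li et al. [2024]. Li et al. [2025] then compare the methods when the target lies on a path $\{P_t\}$ that leaves $P_0=P^*$ in a known direction. For a nominal $t$, they set

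$$r_t=d_W(P^*,P_t),\qquad \tau_t=\mathbb E_{P_t}[\ell(\hat f_{ERM},z)],\tag{3}$$

where $\hat f_{ERM}$ minimizes the empirical loss. The comparison treats both values as given. However, a direction such as "these products grow at these rates" describes how the source moves and leaves the source itself unknown. The values in (3) must then be estimated.

The closest earlier results concern the distance between two freely chosen distributions. Niles-Weed and Rigollet [2022] prove a lower bound of order $(n\log n)^{-1/d}$ for estimating it, and Liang [2019] obtains a similar bound. Manole and Niles-Weed [2024] and Kato and Wang [2026] study separated pairs. These results do not decide our question. Here one distribution is a prescribed image of the other, so every sample comes with its own displacement, and for some directions the problem is easy.

In this work we determine which directions are easy, and the exact factor of conservatism that a bounded sample forces in the others. Our lower bounds use moment matching for Poisson mixtures [Valiant and Valiant, 2011, Wu and Yang, 2016] and the multiscale estimate with which Niles-Weed and Rigollet [2022] brought that method to optimal transport. The new elements are the threshold, and a geometric construction that places a hard instance inside every field with $a<1$ when the norm is strictly convex.

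**2. Key Methodology and Assumptions** We describe a direction by a vector field. Translations, scalings, rotations and drifts of a regression coefficient all have this form. Assumption 1 holds throughout, and Assumption 2 applies whenever a loss is involved.

**Assumption 1** (Shift direction). *We assume:*

- *(a) **Domain.** $\mathcal Z\subset\mathbb R^d$ is bounded, open and convex, $d\ge3$, and $d_W$ is induced by a norm $\|\cdot\|$.*
- *(b) **Field.** The known field $v:\mathbb R^d\to\mathbb R^d$ is $C^1$ with bounded derivative and is not identically zero on $\mathcal Z$. Its flow $T_t$ solves $\partial_tT_tz=v(T_tz)$ with $T_0z=z$. The shifted law $P_t=T_tP^*$ is the image of $P^*$ under $T_t$.*

**Assumption 2** (Loss). *The loss takes values in $[0,M]$ and is $L$-Lipschitz in $z$. The class $\mathcal A=\{\ell(f,\cdot):f\in\mathcal F\}$ has finite entropy integral $\mathcal C(\mathcal A)=\int_0^\infty\sqrt{\log\mathcal N(\mathcal A,\|\cdot\|_\infty,u)}\,du$. Minimizers exist and are chosen measurably.*

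Let $V=\sup_{\mathcal Z}\|v\|$, and let $\mathcal Z_t$ be the open set of points whose trajectories stay in $\mathcal Z$ during $[0,t]$. Define

$$r_t(P)=d_W(P,T_tP),\qquad \operatorname{len}_t(z)=\int_0^t\|v(T_sz)\|\,ds.$$

The **alignment** of $v$ is

$$a=\max\big\{b\ge0:\ \text{some 1-Lipschitz }u\text{ satisfies }\nabla u\cdot v\ge b\|v\|\text{ a.e. on }\mathcal Z\big\}\in[0,1].\tag{4}$$

We read $1/a$ as $\infty$ when $a=0$. Let $\Sigma$ be the set of smooth probability densities with compact support in $\mathcal Z\cap\{v\ne0\}$.

**Lemma 1** (Alignment). *The maximum in (4) is attained. Every distribution $P$ on $\mathcal Z_t$ satisfies*

$$a\,\mathbb E_P[\operatorname{len}_t]\le r_t(P)\le\mathbb E_P[\operatorname{len}_t].\tag{5}$$

*For $\sigma\in\Sigma$, the limit $D(\sigma)=\lim_{t\downarrow0}r_t(\sigma)/t$ exists. With $S(\sigma)=\int\|v\|\,d\sigma$,*

$$a=\inf\{D(\sigma)/S(\sigma):\ \sigma\in\Sigma,\ D(\sigma)>0\}.\tag{6}$$

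A small sample reveals how far a typical point travels. The Wasserstein distance can be smaller, because moving points can take one another's places. The alignment measures how much cancellation is possible.

We also use a quantitative form of the monotonicity assumption of Li et al. [2025]. For $t_0\le1$, let $\mathcal M(t_0,\kappa)$ consist of the sources $P$ on $\mathcal Z_{t_0}$ with

$$r_t(P)-r_s(P)\ge\kappa(t-s)\qquad\text{for }0\le s\le t\le t_0.$$

Constants $c,C>0$ may depend on $v$, $\mathcal Z$, the norm and the fixed parameters $\gamma,\kappa$. They never depend on $n$ or on the size of the shift. All lower bounds allow randomized procedures.

**3. Calibration Error Bounds** A useful radius covers $P_t$ without being much too large. Let $N(t,\gamma,\kappa)$ be the smallest sample size for which some rule $\hat r$ satisfies

$$\Pr\big(r_t(P^*)\le\hat r\le\gamma\,r_t(P^*)\big)\ge3/4$$

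for every source $P^*$ on $\mathcal Z_t$ with $r_t(P^*)\ge\kappa t$.

**Theorem 1** (Sharp threshold for conservatism). *Let the norm be arbitrary.*

*(a) If $\gamma>1/a$, then for all $t,\kappa>0$,*

$$N(t,\gamma,\kappa)\le\Big\lceil\frac{4V}{\kappa}\Big(\frac{\gamma a+1}{\gamma a-1}\Big)^2\Big\rceil.$$

*(b) If $1<\gamma<1/a$, then for every sufficiently small $\kappa>0$ and all sufficiently small $t>0$,*

$$\frac{c\,t^{-d}}{\log(1/t)}\le N(t,\gamma,\kappa)\le C\,t^{-d}.$$

The rule in (a) slightly inflates the average path length. It approaches the factor $1/a$ with a sample size that involves neither $t$ nor $d$. Any fixed improvement on that factor needs nearly as many samples as learning the entire source to Wasserstein accuracy $t$.

We next consider arbitrary sample sizes, including $n\to\infty$ with $t$ fixed. Write

$$\Delta_n(t)=\min\{t,(n\log n)^{-1/d}\}.$$

**Theorem 2** (Dichotomy of rates). *(a) For $t\le1$ and every source $P^*$ on $\mathcal Z_t$,*

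$$\mathbb E\big|r_t(\hat P_n)-r_t(P^*)\big|\le\begin{cases}Vt/(2\sqrt n),&a=1,\\ C\min\{t,n^{-1/d}\},&a<1.\end{cases}$$

*(b) If $a<1$ and the norm is strictly convex, there are $t_0,\kappa,c>0$ such that for all $n\ge2$ and $0<t\le t_0$,*

$$\inf_{\hat r}\sup_{P^*\in\mathcal M(t_0,\kappa)}\mathbb E\big|\hat r-r_t(P^*)\big|\ge c\,\Delta_n(t).$$

For the Euclidean norm, or any $\ell_p$ norm with $1<p<\infty$, no direction therefore has an intermediate exponent at small shifts. The full dimension $d$ appears whenever $a<1$, even if $v$ moves only two coordinates.

We do not remove the logarithmic gaps in Theorems 1 and 2, and we do not settle the boundary case $\gamma=1/a$. The hard sources are rough, so smoothness assumptions on $P^*$ could change the rates.

**4. Comparative Statics under Partial Shift Information** We now pass from hyperparameters to guarantees and decisions.

**4.1. Known Direction, Nominal Shift Time** Consider the calibration (3). For RS, define

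$$e_n=\frac{24}{\sqrt n}\mathcal C(\mathcal A)+M\sqrt{\frac{\log(2/\delta)}{2n}},\qquad\hat\tau=\mathbb E_{T_t\hat P_n}[\ell(\hat f_{ERM},z)]+e_n.$$

**Proposition 1** (RS, Calibration Upper Bound). *For every field and every source on $\mathcal Z_t$, with probability at least $1-\delta$ we have $\tau_t\le\hat\tau\le\tau_t+2e_n$. On this event, if (2) is feasible at $\tau_t$, then*

$$\hat\tau+k_{\hat\tau}\,d_W(P^*,\tilde P)\le\underbrace{\tau_t+k_{\tau_t}\,d_W(P^*,\tilde P)}_{\text{Exact calibration}}+\underbrace{2e_n}_{\text{Calibration error}},\qquad\forall\tilde P.$$

The RS bound of Li et al. [2025] depends on $\tau$ only through $\tau+k_\tau d_W(P^*,\tilde P)$, so estimating $\tau_t$ preserves its order. When $\tilde P=P_t$, their DRO bound depends on the radius through

$$U(r)=\underbrace{L\,(r_t(P^*)-r)_+}_{\text{Shift term}}+\underbrace{W_r(f^*)-W_0(f^*)}_{\text{Regularization term}}.$$

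Here $W_r(f)=\sup_{P\in B(P^*,r)}\mathbb E_P[\ell(f,z)]$, and $f^*$ minimizes $W_0$.

**Theorem 3** (DRO, Calibration Lower Bound). *Suppose $a<1$ and the norm is strictly convex. Take $t_0,\kappa$ from Theorem 2(b), $n\ge2$ and $0<t\le t_0$, and write $r_t=r_t(P^*)$.*

*(a) For one fixed loss, every data-driven radius $\hat r\ge0$ satisfies*

$$\sup_{P^*\in\mathcal M(t_0,\kappa)}\mathbb E[U(\hat r)-U(r_t)]\ge c\,\Delta_n(t).$$

*(b) For a loss depending on $n$ and $t$, every learner $\hat f$ satisfies*

$$\sup_{P^*\in\mathcal M(t_0,\kappa)}\mathbb E\Big[W_{r_t}(\hat f)-\inf_fW_{r_t}(f)\Big]\ge c\,\Delta_n(t).$$

*In both parts $\mathcal F$ is an interval, the loss is affine in each argument, $L=1$, and $M,\mathcal C(\mathcal A)\le C$.*

Since $U$ is $L$-Lipschitz, Theorem 2(a) matches part (a) up to the logarithm. It also shows that the DRO bound keeps its order when $a=1$. Part (b) shows that a learner cannot avoid the loss by skipping the estimation of the radius. These statements compare how well each method can reach its own benchmark. They do not rank the target losses of DRO and RS.

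**4.2. Known Direction, Known Magnitude** Now suppose the learner is told both $v$ and $\rho=d_W(P^*,\tilde P)$. If $P^*\in\mathcal M(t_0,\kappa)$ and $0<\rho\le\kappa t_0$, exactly one $\tilde t\in[0,t_0]$ has $r_{\tilde t}(P^*)=\rho$. The target $\tilde P=P_{\tilde t}$ is then identified, and we evaluate the excess risk

$$\mathcal R_{\tilde P}(f)=\mathbb E_{\tilde P}[\ell(f,z)]-\inf_{f'}\mathbb E_{\tilde P}[\ell(f',z)].$$

**Theorem 4** (Target excess risk). *(a) Let $\hat t$ minimize $|r_t(\hat P_n)-\rho|$ over $[0,\rho/\kappa]$, and let $\hat f$ minimize the expected loss under $T_{\hat t}\hat P_n$. Then*

$$\mathbb E\,\mathcal R_{\tilde P}(\hat f)\le\frac{24}{\sqrt n}\mathcal C(\mathcal A)+\begin{cases}2LV\rho/(\kappa\sqrt n),&a=1,\\ CL\min\{\rho,n^{-1/d}\},&a<1.\end{cases}$$

*(b) Suppose $a<1$ and the norm is strictly convex, and take $t_0,\kappa$ from Theorem 2(b). There is a coordinate $j$ such that, for the newsvendor loss $\ell(f,z)=|f-z_j|$ with $f$ in the closed range of $z_j$,*

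$$\inf_{\hat f}\sup_{P^*\in\mathcal M(t_0,\kappa)}\mathbb E\,\mathcal R_{\tilde P}(\hat f)\ge c\,\Delta_n(\rho)\qquad\text{for all }n\ge2,\ 0<\rho\le\kappa t_0.$$

Thus, while $n\log n\le\rho^{-d}$, every learner pays a term linear in the shift, even with both kinds of information. The way the magnitude is reported matters. A learner told $\tilde t$ could train on $T_{\tilde t}\hat P_n$ and attain the rate $n^{-1/2}$ in every direction.

**5. Application to Affine Shifts** For affine fields, the easy directions can be listed.

**Proposition 2** (Classification). *Under the Euclidean norm, an affine field has $a=1$ if and only if it has one of these forms:*

- *(i) $v(z)=\varphi(z)e$, where $e$ is a fixed unit vector and $\varphi$ is affine and nonnegative on $\mathcal Z$;*
- *(ii) $v(z)=\lambda\Pi(z-z_0)$, where $\lambda\ne0$ and $\Pi$ is an orthogonal projection.*

Table 1 gives examples, which are verified in Appendix B.

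| Shift | Field $v$ | Domain | Norm | Threshold $1/a$ |
|---|---|---|---|---|
| Translation or uniform scaling | $b$ or $\lambda z$ | any | $\ell_2$ | $1$ |
| Growth with two distinct nonzero rates | $(\lambda_jz_j)_j$ | $(0,1)^d$ | $\ell_2$ | $>1$ |
| Growth with arbitrary rates | $(\lambda_jz_j)_j$ | $(0,1)^d$ | $\ell_1$ | $1$ |
| One demand rises, another falls | $(z_1,-z_2,0,\dots,0)$ | $(0,1)^d$ | $\ell_2$ | $\sqrt2$ |
| Scaling with rotation | $(\alpha z_1-z_2,\ z_1+\alpha z_2,0,\dots,0)$ | unit ball | $\ell_2$ | $\sqrt{1+\alpha^{-2}}$ |
| Regression drift, $z=(x,y)$ | $(0,\langle\beta,x\rangle)$ | unit ball | $\ell_2$ | $\infty$ |

Table 1: The threshold of Theorem 1 for common shifts.

The second and third rows give a practical guideline for inventory models. When products have separate growth rates, the $\ell_1$ cost permits calibration at rate $n^{-1/2}$, while the Euclidean cost does not. In the last row, no bounded sample calibrates the radius within any fixed factor as the drift becomes small.

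## References

Nicolas Fournier and Arnaud Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162:707–738, 2015.

Kengo Kato and Boyu Wang. Minimax rates for estimating optimal transport distances with vanishing separation. *arXiv:2611.37713*, 2026.

Jaeho Lee and Maxim Raginsky. Minimax statistical learning with Wasserstein distances. *NeurIPS*, 2018.

Zhiyi Li, Yunbei Xu, and Ruohan Zhan. Statistical properties of robust satisficing. *ICML*, 2024.

Zhiyi Li, Xiaojie Mao, Yunbei Xu, and Ruohan Zhan. Statistical properties of robust optimization under distribution shifts. *NeurIPS Workshop MLxOR*, 2025.

Zhiyi Li, Xiaojie Mao, Yunbei Xu, and Ruohan Zhan. Statistical properties of robust learning under distributional shifts. *arXiv:2608.13133*, 2026.

Tengyuan Liang. On the minimax optimality of estimating the Wasserstein metric. *arXiv:1908.10324*, 2019.

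Daniel Zhuoyu Long, Melvyn Sim, and Minglong Zhou. Robust satisficing. *Operations Research*, 71(1):61–82, 2023.

Tudor Manole and Jonathan Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Annals of Applied Probability*, 34(1B), 2024.

Peyman Mohajerin Esfahani and Daniel Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Mathematical Programming*, 171:115–166, 2018.

Jonathan Niles-Weed and Philippe Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28(4), 2022.

Filippo Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

Maurice Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

Gregory Valiant and Paul Valiant. The power of linear estimators. *FOCS*, 2011.

Yihong Wu and Pengkun Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62(6), 2016.

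## A Proofs of Main Results

For a signed measure $\mu$ with bounded support and total mass zero, let $\|\mu\|_W=\sup\int u\,d\mu$ over 1-Lipschitz $u$. We use three standard facts.

- For nonnegative measures of equal mass and bounded support, the optimal transport cost equals $\|\mu-\mu'\|_W$, and the supremum is attained [Santambrogio, 2015].
- Such a transport plan is optimal exactly when its support is cyclically monotone. This means that permuting the destinations of finitely many support pairs never lowers their total cost [Santambrogio, 2015].
- For $d\ge3$, $\mathbb E\,d_W(\hat P_n,P)\le Cn^{-1/d}$ uniformly over $P$ on $\mathcal Z$ [Fournier and Guillin, 2015].

The maps $T_t$, $0\le t\le1$, are uniformly bi-Lipschitz $C^1$ diffeomorphisms. Hence

$$\sup_{0\le t\le1}|r_t(\hat P_n)-r_t(P)|\le C\,d_W(\hat P_n,P).\tag{7}$$

Also, $t\mapsto r_t(P)$ is $V$-Lipschitz on $[0,t_0]$ for every $P$ on $\mathcal Z_{t_0}$.

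### A.1 Proof of Lemma 1

*Proof.* Let $\mathcal U$ be the set of 1-Lipschitz functions on $\mathcal Z$ that vanish at a fixed point. It is convex and compact in the uniform norm. For $\sigma\in\Sigma$, $u\in\mathcal U$ and small $t$,

$$\int(u\circ T_t-u)\,d\sigma=\int_0^t\!\!\int\nabla u\cdot v\ d(T_s\sigma)\,ds.$$

This is the chain rule for smooth $u$, and it extends by mollification because $T_s\sigma$ has a density. Since $T_s\sigma\to\sigma$ in total variation as $s\to0$, the limit $D(\sigma)$ exists and

$$D(\sigma)=\max_{u\in\mathcal U}\int\nabla u\cdot v\,d\sigma.$$

The integral equals $-\int u\operatorname{div}(\sigma v)$. It is bilinear, continuous in $u$, and $L^1$-continuous in $\sigma$. Rescale the elements of $\Sigma$ so that $S(\sigma)=1$, which gives a convex set. The minimax theorem [Sion, 1958] yields

$$\inf_{\sigma\in\Sigma}\frac{D(\sigma)}{S(\sigma)}=\max_{u\in\mathcal U}\ \operatorname*{ess\,inf}_{\mathcal Z\cap\{v\ne0\}}\frac{\nabla u\cdot v}{\|v\|}=a.$$

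The maximum is attained because an infimum of continuous functions is upper semicontinuous.

Any sufficiently concentrated $\sigma'\in\Sigma$ around a fixed point with $v\neq0$ has $D(\sigma')\ge\|\int v\,d\sigma'\|>0$. If $D(\sigma)=0$, then $D((1-\epsilon)\sigma+\epsilon\sigma')=\epsilon D(\sigma')$. Requiring $D>0$ therefore leaves the infimum unchanged, which proves (6).

Now let $u$ attain (4). Its mollifications satisfy $\nabla u_\epsilon\cdot v\ge a\|v\|-O(\epsilon)$ on compact subsets of $\mathcal Z$. Integrating along a trajectory and letting $\epsilon\to0$ gives

$$u(T_tz)-u(z)\ge a\operatorname{len}_t(z),\qquad z\in\mathcal Z_t.\tag{8}$$

This proves the lower bound in (5). The coupling $(z,T_tz)$ proves the upper bound. ∎

### A.2 Two Indistinguishable Priors

**Lemma 2** (Moment matching). *For $\theta\in(0,1/2]$ and $\eta>0$, there is $A$ with the following property. For every integer $K\ge2$, there are random variables $X^0,X^1\in[0,AK^2]$ whose first $K$ moments agree and which satisfy*

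$$\mathbb EX^i=1,\qquad\mathbb E(X^i)^2\le78/\theta,\qquad\mathbb E|X^0-1|\le\eta,\qquad\Pr(X^1\ne0)\le\theta.$$

*Proof.* Put $b=2/\theta$, take $A\ge4b$, and define

$$G(x)=\Big(1-\frac{2x}A\Big)\prod_{j=1}^K\Big(1-\frac{x}{Aj^2}\Big),\qquad\omega(x)=x(x-1)(x-b)G(x).$$

Give each root $x$ of $\omega$ the weight $w(x)=(b-1)/\omega'(x)$. There are $K+4$ simple roots, so Lagrange interpolation gives $\sum_xw(x)x^k=0$ for $0\le k\le K+2$. At the three small roots,

$$w(0)=1-\frac1b,\qquad w(1)=-\frac1{G(1)},\qquad w(b)=\frac1{bG(b)}.$$

Since $1-4x/A\le G(x)\le1$ on $[0,b]$, both $G(1)$ and $G(b)$ tend to $1$ as $A\to\infty$, uniformly in $K$.

Every root $x$ of $G$ is at least $2b$, so $x^2|w(x)|\le4b/|xG'(x)|$. At $x=A/2$ we have $|xG'(x)|\ge1-\pi^2/12>1/6$. At $x=Aj^2$,

$$|xG'(x)|=(2j^2-1)\frac{(K+j)!\,(K-j)!}{2(K!)^2}\ge\frac{j^2}2.$$

It follows that $\sum_{G(x)=0}x^2|w(x)|\le38b$ and $\sum_{G(x)=0}(1+x)|w(x)|=O(b/A)$.

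The negative and positive parts of $w$ have the same mass, which is at least $1$ and tends to $1$. Normalize them to obtain the laws of $Y^0$ and $Y^1$, respectively. Their first $K$ moments agree, $Y^0\ge1$, and $\mathbb E(Y^0)^2\le1+38b$. Uniformly in $K$, their common mean $\bar y\ge1$ tends to $1$, and $\Pr(Y^1\ne0)\to\theta/2$.

Set $X^i=Y^i/\bar y$. Then $\mathbb E|X^0-1|\le2(\bar y-1)$, and all claims hold for large $A$. ∎

Fix a probability measure $\nu$ with compact support in $\mathcal Z$, and a nonnegative measure $\sigma\le\nu$ with bounded density. Partition $\mathbb R^d$ into grid cubes $Q$ of side $h$. For i.i.d. nonnegative weights $X_Q$, define

$$\xi=\sum_Q(X_Q-1)\,\sigma|_Q,\qquad P_X=\frac{\nu+\xi}{1+\xi(\mathcal Z)}.\tag{9}$$

Set $P_X=\nu$ if the denominator vanishes.

**Lemma 3** (Hard priors). *Fix $\theta\in(0,1/2]$ and $\epsilon>0$. There are $c>0$ and, for each small $h$, two laws $H_0,H_1$ for the weights, each with mean $1$ and second moment at most $78/\theta$, such that:*

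- *(a) Under $H_1$, $\Pr(X_Q\ne0)\le\theta$.*
- *(b) Under both laws, $\mathbb E|\int g\,d\xi|=O(h^{d/2})=o(h)$ for every fixed bounded $g$.*
- *(c) Under $H_0$, $\mathbb E\|T_t\xi-\xi\|_W\le\epsilon h$ for all $t\in[0,1]$.*
- *(d) Draw $X$ and then $n\le ch^{-d}/\log(1/h)$ samples from $P_X$. The total variation distance between the two laws of the sample tends to $0$ as $h\to0$, uniformly in $n$.*

*Proof.* Apply Lemma 2 with $K=\lceil(d+1)\log_2(1/h)\rceil$ and with $\eta$ to be chosen. Part (a) is immediate. For (b), the integral is a sum of $O(h^{-d})$ independent centered terms, each of variance $O(h^{2d})$.

For (c), let $u$ be 1-Lipschitz. Then $g=u\circ T_t-u$ is $C$-Lipschitz and bounded on bounded sets, uniformly in $u$ and $t$. Group the cubes into nested grids $\mathcal G_j$ of side $2^jh$ for $0\le j\le J$, where $2^Jh\in[1,2)$. Approximate $g$ on each grid by its values at the cube centers and telescope. This gives

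$$\|T_t\xi-\xi\|_W\le Ch\sum_{j=0}^J2^j\sum_{R\in\mathcal G_j}|\xi(R)|.$$

The error at the finest level is absorbed in the term $j=0$, because $\xi$ has one sign on each cube of $\mathcal G_0$.

The inner sum has mean at most $\eta$. It also has $O((2^jh)^{-d})$ nonzero terms, each with second moment $O(2^{jd}h^{2d})$. Its mean is therefore at most $C'2^{-jd/2}$, with $C'$ independent of $\eta$. Hence

$$\mathbb E\|T_t\xi-\xi\|_W\le Ch\sum_{j\ge0}2^j\min\{\eta,C'2^{-jd/2}\}.$$

Since $d\ge3$, the series tends to $0$ with $\eta$ by dominated convergence. Fix $\eta$ so that (c) holds. This also fixes $A$.

For (d), it suffices to take $n=\lfloor ch^{-d}/\log(1/h)\rfloor$. Given $X$, draw a Poisson process of intensity $2n(\nu+\xi)$. It can be generated from independent counts $N_Q\sim\operatorname{Poi}(2n\sigma(Q)X_Q)$ by a procedure that does not depend on $X$. Namely, draw $N_Q$ points from the normalized measure $\sigma|_Q$, and add a process of intensity $2n(\nu-\sigma)$.

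For small $c$, every Poisson mean is at most $\Lambda=2n\|\sigma\|_\infty h^dAK^2\le K/(4e)$. Expand $e^{-y}y^k/k!$ in powers of $y$. The terms of degree at most $K$ have equal expectations under the two laws, so

$$\sum_{k\ge0}\big|\Pr\nolimits_0(N_Q=k)-\Pr\nolimits_1(N_Q=k)\big|\le\sum_{l>K}\frac{(2\Lambda)^l}{l!}\le2^{-K}\le h^{d+1}.$$

There are $O(h^{-d})$ independent counts, so the two processes are within $O(h)$ in total variation. By (b), each has at least $n$ points with probability $1-o(1)$. Given $X$ and their number, the points in random order are i.i.d. from $P_X$. Keeping the first $n$ proves (d). ∎

We use Lemma 3 through the following observation.

**Testing principle.** Suppose the two laws of the sample are within $0.1$ in total variation, and under $H_i$ the source has a property $E_i$ with probability at least $0.9$. Let $A_0,A_1$ be disjoint sets of outputs. Then, for any procedure, there are an index $i$ and a source with property $E_i$ under which the output misses $A_i$ with probability greater than $1/3$.

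Indeed, $\Pr_0(\text{miss }A_0)+\Pr_1(\text{miss }A_1)\ge0.9$. Hence $\Pr_i(E_i\text{ and miss }A_i)\ge0.35$ for some $i$.

### A.3 Proof of Theorem 1

*Proof.* **Upper bounds.** For (a), put $\bar s=\mathbb E_{P^*}[\operatorname{len}_t]\ge\kappa t$ and $\epsilon=(\gamma a-1)/(\gamma a+1)$. The variance of $\operatorname{len}_t$ is at most $Vt\bar s$. By Chebyshev's inequality, its sample mean $\hat s$ satisfies $|\hat s-\bar s|\le\epsilon\bar s$ with probability at least $1-V/(\kappa n\epsilon^2)$. On that event, (5) gives

$$r_t(P^*)\le\bar s\le\frac{\hat s}{1-\epsilon}\le\gamma a\bar s\le\gamma\,r_t(P^*).$$

For (b), output $r_t(\hat P_n)/(1-\epsilon)$ with $\epsilon=(\gamma-1)/(\gamma+1)$. By (7) and Markov's inequality, the failure probability is at most $Cn^{-1/d}/(\epsilon\kappa t)$.

**Lower bound.** By (6), choose $\sigma\in\Sigma$ with $0<\gamma D<S$, where $D=D(\sigma)$ and $S=S(\sigma)$. Apply Lemma 3 with $\nu=\sigma$ and $h=t$. Under $H_0$, parts (b) and (c) and Markov's inequality give

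$$|r_t(P_X)/t-D|\le21\epsilon\tag{10}$$

with probability at least $0.95-o(1)$.

Under $H_1$, most of the mass sits in isolated cubes, where no cancellation can occur. Consider only cubes with $\sigma(Q)>0$. Choose $z_Q\in Q\cap\operatorname{supp}\sigma$, and put $R=V+\operatorname{diam}([0,1]^d)$. Both $\sigma|_Q$ and its image under $T_t$ lie within $Rt$ of $z_Q$.

Call $Q$ *isolated* if $X_{Q'}=0$ for every $Q'\ne Q$ with $\|z_Q-z_{Q'}\|\le4Rt$. This event is independent of $X_Q$. It fails with probability at most $C_0\theta$, where $C_0$ depends on neither $\theta$ nor $t$.

Choose a linear functional $g_Q$ of dual norm one with $g_Q(v(z_Q))=\|v(z_Q)\|$. Let $u_Q(z)$ be $g_Q(z-z_Q)$ clipped to the interval with endpoints $\pm(2Rt-\|z-z_Q\|)_+$. This function is 1-Lipschitz. It equals $g_Q(z-z_Q)$ within $Rt$ of $z_Q$, and it vanishes beyond $2Rt$.

Sum $u_Q$ over the isolated cubes with $X_Q>0$. The supports are disjoint, so the sum is 1-Lipschitz. Each summand vanishes on the mass of every other occupied cube and on the image of that mass. Therefore

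$$\|T_t(\nu+\xi)-(\nu+\xi)\|_W\ge t\sum_{Q\text{ isolated}}X_Q\int_Q(\|v\|-Ct)\,d\sigma.$$

The same sum over all cubes tends to $S$ in probability, by Lemma 3(b). For small $t$ its terms are nonnegative, and the non-isolated cubes contribute at most $C_0\theta S$ in expectation. Thus, with probability at least $0.95-o(1)$,

$$r_t(P_X)/t\ge(1-21C_0\theta)S.\tag{11}$$

Choose $\theta$ and $\epsilon$ so that $21\epsilon\le D/2$ and $\gamma(D+21\epsilon)<(1-21C_0\theta)S$. For $\kappa\le D/2$ and small $t$, every source satisfying (10) or (11) is admissible. The acceptable outputs in the two cases lie in disjoint intervals. By the testing principle, every rule with $n\le ct^{-d}/\log(1/t)$ fails on some admissible source with probability greater than $1/3$. ∎

### A.4 Proof of Theorem 2

*Proof.* If $a=1$, then (5) shows that $r_t(\hat P_n)$ is the sample mean of a variable in $[0,Vt]$ whose mean is $r_t(P^*)$. If $a<1$, use (7) and $0\le r_t\le Vt$. This proves (a).

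For (b), we need perturbations at scales $h$ far below $t$ to change $r_t$ by order $h$. We construct a source whose mass flows through a region that the optimal transport bypasses.

**Step 1: A family of trajectories that can be shortened.** An *arc* is a pair $(x,T_sx)$ with $s>0$, $x\in\mathcal Z_s$ and $v(x)\ne0$. Call a family of arcs $(x_i,y_i)_{i\le m}$ *improvable* if some permutation $\pi$ satisfies

$$\sum_i\|x_i-y_{\pi(i)}\|<\sum_i\|x_i-y_i\|.$$

Suppose no family is improvable. By duality, each finite family then admits $u\in\mathcal U$ with $u(y_i)-u(x_i)=\|y_i-x_i\|$ for all $i$. Compactness of $\mathcal U$ gives one $u$ that works for all arcs. Letting $s\downarrow0$ gives $\nabla u\cdot v=\|v\|$ almost everywhere, which contradicts $a<1$.

Take an improvable family $y_i=T_{s_i}x_i$ of the smallest possible size $m\ge2$. For any improvable family of this size, **no optimal permutation has a fixed point**. Otherwise, deleting the fixed point would leave a smaller improvable family.

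Let $F=\bigcup_{i\ne j}[x_i,y_j]$ and $\mathcal K=\{T_sx_1:0<s<s_1\}$. We can arrange that $\mathcal K\not\subset F$.

- Suppose $\mathcal K$ lies on a line. Improvability is an open condition, so we may perturb $x_2,\dots,x_m$ until no $x_i$ or $y_i$ with $i\ge2$ lies on that line. Each segment of $F$ then meets the line at most once.
- Suppose $\mathcal K$ lies on no line. If finitely many segments covered it, its unit tangent would take finitely many values on a dense set of times. The tangent is continuous, so it would be constant, a contradiction.

Since $F$ is closed, we can fix distinct points $p,q\in\mathcal K\setminus F$. The field is nonzero at both.

**Step 2: Transport near $p$ and $q$ decouples.** Use the index set $I=\{1,\dots,m\}\cup\{p,q\}$, with $x_p=y_p=p$ and $x_q=y_q=q$. For $i\in I$, let $\mu_i$ and $\mu_i'$ be nonnegative measures of equal mass, supported within $\delta$ of $x_i$ and $y_i$ respectively. Suppose that this mass is the same positive number for all $i\le m$. We claim that, for some $\delta>0$ depending only on the points,

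$$\Big\|\sum_{i\in I}(\mu_i'-\mu_i)\Big\|_W=\Big\|\sum_{i\le m}(\mu_i'-\mu_i)\Big\|_W+\|\mu_p'-\mu_p\|_W+\|\mu_q'-\mu_q\|_W.\tag{12}$$

Take an optimal plan from $\mu=\sum\mu_i$ to $\mu'=\sum\mu_i'$. Split it using the densities $d\mu_i/d\mu$ and $d\mu_j'/d\mu'$, and let $\Gamma_{ij}$ be the mass sent from $\mu_i$ to $\mu_j'$.

Any $k$ distinct positive entries of $\Gamma$ satisfy the cyclical monotonicity inequalities for the costs $\|x_i-y_j\|$ up to an error $4k\delta$. There are finitely many such inequalities. For small $\delta$, each one that holds with this error therefore holds exactly. So $\Gamma$ is optimal for the finite transport problem with these costs.

The row and column sums of $\Gamma$ agree at each index, so $\Gamma$ is a positive combination of directed simple cycles. Remove $p$ and $q$ from each cycle of length at least two, and give the removed indices loops of the same weight. This preserves the marginals and, by the triangle inequality, does not increase the cost.

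The new matrix is thus optimal, and no removal has lowered the cost. In particular, the cycle $p\to q\to p$ was absent. The $m\times m$ block of the new matrix is a multiple of an optimal doubly stochastic matrix. By Birkhoff's theorem and Step 1, its diagonal vanishes.

Any removal must therefore have created an edge $i\to j$ with distinct $i,j\le m$, at no saving. Strict convexity then puts $p$ or $q$ on $[x_i,y_j]\subset F$, which is impossible. Hence there was nothing to remove. The plan splits into three couplings, which gives "$\ge$" in (12). The reverse inequality is the triangle inequality.

**Step 3: The base source.** Choose smooth probability densities $\alpha_i$, positive at $x_i$ and compactly supported in $\mathcal Z_{s_i}$. Take the supports so small that $\alpha_i$ and $T_{s_i}\alpha_i$ lie within $\delta/2$ of $x_i$ and $y_i$. Define

$$\nu_0=\frac1{\sum_is_i}\sum_i\int_0^{s_i}T_s\alpha_i\,ds,\qquad\nu=\beta\nu_0+(1-\beta)\delta_q,\qquad\beta=\frac{\|v(q)\|}{32V},$$

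where $\delta_q$ is the point mass at $q$. The density of $\nu_0$ is continuous and positive at $p$. Let $\sigma\le\beta\nu_0$ be a positive multiple of Lebesgue measure on a ball around $p$ of radius less than $\delta/2$.

Choose a coordinate $j$ with $v_j(q)\ne0$. Take the ball and $t_0\le1$ small enough that, for $0\le s\le t\le t_0$:

1. $Vt_0<\min\{\delta/2,\operatorname{dist}(\operatorname{supp}\nu,\partial\mathcal Z)\}$;
2. $\|T_tz-z\|\ge t\|v(p)\|/2$ on $\operatorname{supp}\sigma$;
3. $\|T_tq-q\|-\|T_sq-q\|\ge(t-s)\|v(q)\|/2$;
4. $|v_j(T_tq)|\ge|v_j(q)|/2$.

Condition 3 is achievable because $(T_tq-q)/t$ is Lipschitz in $t$ and tends to $v(q)$.

Shifting $\nu_0$ changes it only near the ends of the arcs:

$$T_t\nu_0-\nu_0=\frac1{\sum_is_i}\sum_i\Big(\int_{s_i}^{s_i+t}T_s\alpha_i\,ds-\int_0^tT_s\alpha_i\,ds\Big).$$

Let $\xi$ be as in (9). Apply (12) to $\beta$ times these end pieces, to the atom and its image, and to

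$$\mu_p=(\sigma+\xi)+T_t\sigma,\qquad\mu_p'=T_t(\sigma+\xi)+\sigma.$$

For all $t\le t_0$, we obtain

$$(1+\xi(\mathcal Z))\,r_t(P_X)=\underbrace{\beta\,r_t(\nu_0)+(1-\beta)\|T_tq-q\|}_{=\,r_t(\nu)}+\|T_t\xi-\xi\|_W.\tag{13}$$

The braced identity is the case $\xi=0$.

Suppose $|\xi(\mathcal Z)|\le\beta$. Since $|\xi|\le2\sigma+\xi$, the total variation of $\xi$ is at most $3\beta$. The first and last terms on the right of (13) then have a combined Lipschitz constant in $t$ of at most $4\beta V=\|v(q)\|/8$. By condition 3 and $\beta\le1/32$,

$$P_X\in\mathcal M(t_0,\kappa)\ \text{ with }\kappa=\|v(q)\|/4,\qquad P_X(\{q\})\ge3/4.\tag{14}$$

In particular, $\nu\in\mathcal M(t_0,\kappa)$.

**Step 4: Separation of the priors.** Use Lemma 3 with $\theta=1/2$ and $0<h\le c_1\Delta_n(t)$. For small $c_1$, condition 2 ensures that $T_t$ moves every point of $\operatorname{supp}\sigma$ out of its grid cube. The function $\psi=\sum_Q\mathbf 1\{X_Q=0\}\operatorname{dist}(\cdot,Q^c)$ is 1-Lipschitz, and

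$$\begin{aligned}\int\psi\,d(T_t\xi-\xi)={}&\sum_Q\mathbf 1\{X_Q=0\}\int_Q\operatorname{dist}(z,Q^c)\,d\sigma\\&+\sum_{Q\ne Q'}\mathbf 1\{X_Q=0\}(X_{Q'}-1)\int_{Q'}\operatorname{dist}(T_tz,Q^c)\,d\sigma.\end{aligned}$$

Under $H_1$ and for small $h$, the first sum has mean at least $7c_2h$, where $c_2>0$ depends only on $\sigma$ and the norm. The second sum has mean zero.

Because $T_t$ is bi-Lipschitz, each cube occurs in $O(1)$ nonzero terms. There are $O(h^{-d})$ such terms, each with second moment $O(h^{2d+2})$. The variance is therefore $O(h^{d+2})$, so $\|T_t\xi-\xi\|_W\ge6c_2h$ with probability $1-o(1)$.

Under $H_0$, the choice $\epsilon=c_2/40$ gives $\|T_t\xi-\xi\|_W\le c_2h/2$ with probability at least $0.95$.

These estimates are uniform in $t$. Put $\bar r=r_t(\nu)+3c_2h$, and take $c_1$ small. By (13) and Lemma 3(b), the following holds with probability at least $0.9$ under each prior: the source satisfies (14), its mean is within $c_2h$ of the mean of $\nu$, and

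$$r_t(P_X)\le\bar r-2c_2h\ \text{ under }H_0,\qquad r_t(P_X)\ge\bar r+2c_2h\ \text{ under }H_1.\tag{15}$$

Finally, $h\le c_1(n\log n)^{-1/d}$ implies

$$\frac{h^{-d}}{\log(1/h)}\ge\frac{c_1^{-d}\,n}{1+\log_2(1/c_1)}.$$

For small $c_1$, Lemma 3(d) thus bounds the total variation distance by $0.1$ for every $n\ge2$. Take $h=c_1\Delta_n(t)$. By the testing principle, any estimator falls on the wrong side of $\bar r$ with probability greater than $1/3$ for one of these sources. Its error is then at least $2c_2h$. ∎

### A.5 Proof of Proposition 1

*Proof.* The measure $T_t\hat P_n$ is the empirical law of an i.i.d. sample from $P_t$. By symmetrization and Dudley's bound, each one-sided uniform deviation over $\mathcal A$ has mean at most $24\mathcal C(\mathcal A)/\sqrt n$. McDiarmid's inequality then gives

$$\sup_f\big|\mathbb E_{T_t\hat P_n}[\ell(f,z)]-\mathbb E_{P_t}[\ell(f,z)]\big|\le e_n$$

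with probability at least $1-\delta$. This yields the bounds on $\hat\tau$. Raising $\tau$ relaxes (2), so $k_{\hat\tau}\le k_{\tau_t}$. ∎

### A.6 Proof of Theorem 3

*Proof.* Use the priors of Step 4 with $h=c_1\Delta_n(t)$. Note that (15) implies $\bar r\le Vt_0$.

Let $g$ be affine with Lipschitz constant one and $\inf_{\mathcal Z}g=0$. By condition 1, each source $P_X$ can be translated by any distance $r\le Vt_0$ without leaving $\mathcal Z$. Therefore

$$\sup_{P\in B(P_X,r)}\mathbb E_P[g]=\mathbb E_{P_X}[g]+r,\qquad0\le r\le Vt_0.$$

For (a), take $\ell(f,z)=fg(z)$ with $f\in[1/2,1]$, so that $f^*=1/2$. For $r\le Vt_0$,

$$U(r)-U(r_t)=\tfrac12|r-r_t|,$$

and $U$ is nondecreasing beyond $Vt_0$. The difference is thus always nonnegative. It is at least $c_2h$ when $\hat r$ lies on the wrong side of $\bar r$. Apply the testing principle.

For (b), take $f\in[0,1]$ and

$$\ell(f,z)=2\operatorname{diam}(\mathcal Z)+f\,\big(g(z)-\mathbb E_\nu[g]-\bar r\big).$$

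This loss takes values in $[0,4\operatorname{diam}(\mathcal Z)]$ and is $2\operatorname{diam}(\mathcal Z)$-Lipschitz in $f$, so $\mathcal C(\mathcal A)\le C$. The function $W_{r_t}$ is affine in $f$, with slope

$$\mathbb E_{P_X}[g]-\mathbb E_\nu[g]+r_t(P_X)-\bar r.$$

On the events of Step 4, the slope is at most $-c_2h$ under $H_0$ and at least $c_2h$ under $H_1$. A decision on the wrong side of $1/2$ loses at least $c_2h/2$. Apply the testing principle again. ∎

### A.7 Proof of Theorem 4

*Proof.* **Upper bound.** The measure $T_{\tilde t}\hat P_n$ is the empirical law of a sample from $\tilde P$. Under it, $\hat f$ is suboptimal by at most $2L\,d_W(T_{\hat t}\hat P_n,T_{\tilde t}\hat P_n)$. The deviation bound used in A.5 gives

$$\mathbb E\,\mathcal R_{\tilde P}(\hat f)\le\frac{24}{\sqrt n}\mathcal C(\mathcal A)+2L\,\mathbb E\,d_W(T_{\hat t}\hat P_n,T_{\tilde t}\hat P_n).$$

Note that $\tilde t\le\rho/\kappa$, so $\tilde t$ is a candidate for $\hat t$.

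If $a=1$, coupling along trajectories and using (5) gives

$$d_W(T_{\hat t}\hat P_n,T_{\tilde t}\hat P_n)\le|r_{\hat t}(\hat P_n)-r_{\tilde t}(\hat P_n)|\le2|r_{\tilde t}(\hat P_n)-\rho|.$$

By Theorem 2(a), the expectation is at most $V\rho/(\kappa\sqrt n)$.

In general, the distance is at most $V|\hat t-\tilde t|$. By (7) and the definition of $\hat t$,

$$\kappa|\hat t-\tilde t|\le|r_{\hat t}(P^*)-\rho|\le2C\,d_W(\hat P_n,P^*).$$

Together with $|\hat t-\tilde t|\le\rho/\kappa$, this proves (a).

**Lower bound.** Put $h=c_3\Delta_n(\rho)$, with $c_3$ small enough that $3c_2h\le\rho/2$. Since $\nu\in\mathcal M(t_0,\kappa)$, some $t\le t_0$ satisfies $r_t(\nu)=\rho-3c_2h$. Then $t\ge\rho/(2V)$, so $h\le c_1\Delta_n(t)$ for small $c_3$. Step 4 applies with $\bar r=\rho$, and the learner is told the same $\rho$ under both priors.

By (15) and the Lipschitz continuity of $r_t$ in $t$,

$$\tilde t\ge t+2c_2h/V\ \text{ under }H_0,\qquad\tilde t\le t-2c_2h/V\ \text{ under }H_1.$$

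Let $y(s)=(T_sq)_j$. By condition 4, $y(\tilde t)$ lies on opposite sides of $y(t)$ in the two cases, at distance at least $ch$. By (14), the target places mass at least $3/4$ at $T_{\tilde t}q$. Hence

$$\mathcal R_{\tilde P}(f)\ge\mathbb E_{\tilde P}\big[|f-z_j|-|y(\tilde t)-z_j|\big]\ge\tfrac12|f-y(\tilde t)|.$$

The testing principle, applied to the two sides of $y(t)$, proves (b). ∎

## B Supplementary Results on Affine Shifts

### B.1 Proof of Proposition 2

*Proof.* For sufficiency, take $u(z)=\langle e,z\rangle$ in case (i) and $u(z)=\operatorname{sign}(\lambda)\|\Pi(z-z_0)\|$ in case (ii).

Conversely, let $v(z)=Az+b$ have $a=1$, and put $O=\mathcal Z\cap\{v\ne0\}$. Equality in the Cauchy–Schwarz inequality gives $\nabla u=e:=v/\|v\|$ almost everywhere on $O$. Thus $u$ is smooth on $O$, and its Hessian

$$H=(I-ee^\top)A/\|v\|$$

is symmetric. Let $E$ be the span of $v(O)$. It contains $b$ and the range of $A$.

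Suppose $\dim E=1$, and write $v=\varphi e_0$ with $\|e_0\|=1$. If $\varphi$ does not change sign on $\mathcal Z$, we are in case (i). Otherwise $u=\pm\langle e_0,z\rangle+c_\pm$ on the two sides of $\{\varphi=0\}$. Continuity of $u$ forces this hyperplane to be orthogonal to $e_0$. This is case (ii) with $\Pi$ of rank one.

Suppose $\dim E\ge2$. From $e^\top H=0$ and symmetry we get $He=0$, so $v(z)$ is an eigenvector of $A$ for every $z\in O$. The affine sets $\{z:Av(z)=\lambda v(z)\}$, one for each real eigenvalue $\lambda$, therefore cover the open set $O$. One of them must be all of $\mathbb R^d$, so $A=\lambda I$ on $E$.

If $x\perp E$, then $x^\top H=0$ and hence $Hx=0$. So $Ax$ is parallel to every $e(z)$, which forces $Ax=0$. Therefore $A=\lambda\Pi_E$. We have $\lambda\ne0$ because $\dim E\ge2$. Taking $z_0=-b/\lambda$ gives case (ii). ∎

### B.2 Values in Table 1

The first two rows follow from Proposition 2. For the third, take $u(z)=\sum_j\operatorname{sign}(\lambda_j)z_j$. For the next two rows, we use that $a$ is at most the ratio of chord to length of any nonconstant trajectory in $\mathcal Z$, by (8).

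**One demand rises, another falls.** The function $u=(z_1-z_2)/\sqrt2$ gives $a\ge1/\sqrt2$. In the first two coordinates, a trajectory runs from $(\epsilon,1/2)$ through $(\sqrt{\epsilon/2},\sqrt{\epsilon/2})$ to $(1/2,\epsilon)$. As $\epsilon\to0$, its length is at least $1-o(1)$ and its chord tends to $1/\sqrt2$. Hence $a=1/\sqrt2$.

**Scaling with rotation.** For $\alpha\ne0$, the function $u=\operatorname{sign}(\alpha)\sqrt{z_1^2+z_2^2}$ gives $a\ge|\alpha|/\sqrt{1+\alpha^2}$. A spiral between radii $\epsilon$ and $1/2$ has length $(1/2-\epsilon)\sqrt{1+\alpha^2}/|\alpha|$ and chord at most $1/2+\epsilon$, which gives equality. For $\alpha=0$, closed orbits give $a=0$.

**Regression drift.** Take a segment in $\mathcal Z\cap\{\langle\beta,x\rangle=0\}$ parallel to the $y$-axis. It is a limit of trajectories running upward on one side of the hyperplane, and of trajectories running downward on the other. By (8) and continuity, $u$ both increases and decreases along the segment by at least $a$ times its length. Hence $a=0$.
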